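# Decentralized Bisimilarity Control with Deterministic Supervisors: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lin and Chen gave four conditions for the existence of deterministic local supervisors that make a nondeterministic plant bisimilar to a nondeterministic specification. They treated the conjunctive, disjunctive and general architectures separately. This paper gives one short, self-contained proof for all three. A single bisimulation reduces the problem to languages, and a single disjointness test per event then yields both necessity and sufficiency. Sufficiency in all three architectures, and necessity in the conjunctive one, are proved in the original model. In the other two architectures, necessity requires that no disjunctively fused event be blocked by a missing supervisor transition after the fusion rule has enabled it. The original proof uses this completeness property tacitly, and we show that necessity is false without it. We also obtain the exact existence condition when completeness is not imposed.

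*Keywords:* bisimulation, co-observability, decentralized supervisory control, discrete event systems.

## 1. INTRODUCTION

In decentralized control of a discrete event system, several supervisors each see and control part of a plant, and a fusion rule combines their decisions. When the plant is nondeterministic, its language does not determine which choices remain open after a string. It is then natural to ask that the supervised system be bisimilar to the specification (Park, 1981; Milner, 1989).

For language specifications, conjunctive fusion was studied by Cieslak et al. (1988) and Rudie & Wonham (1992). Yoo & Lafortune (2002) characterized the achievable languages under disjunctive fusion and under a general architecture that mixes the two rules. For bisimulation, Zhou & Kumar (2011) solved the centralized problem with a deterministic supervisor, using the condition $G\|det(R)\cong R$. Sun, Lin & Chen (2011) joined these lines of work in three existence theorems, of which the last contains the first two.

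Theirs is the only proof of the decentralized theorem that we know. It derives the four conditions one by one and builds a separate bisimulation for each direction. For each architecture it proves two language inclusions by induction, with cases for the types of events. Quoting Yoo & Lafortune (2002) would shorten the text, but would only move the language argument into the citation.

This paper makes three contributions. Firstly, we give a proof with one bisimulation and one induction, shared by both directions and all three architectures. It quotes no supervisor existence theorem. Secondly, we show that outside the conjunctive architecture the necessity claim of Sun et al. (2011) is false as printed, and holds for supervisors that are complete on the disjunctively fused events. Thirdly, we give the correct necessary and sufficient condition without this assumption.

The ingredients have precedents. The reduction to $G\|det(R)$ follows Zhou & Kumar (2011). Splitting control into one separation problem per event is explicit in Ritsuka & Rudie (2022). Our local decisions are the permissive and anti-permissive rules of Rudie & Wonham (1992) and Yoo & Lafortune (2002). We write them as departures from a default, in the spirit of Ritsuka & Rudie (2021). Completeness is the notion of Ramadge & Wonham (1987). The simplification lies in combining these so that no argument is repeated.

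Sections 2 and 3 fix the notation and the problem. Section 4 proves the main theorem and Section 5 specializes it. Section 6 removes completeness, Section 7 gives examples, and Section 8 concludes.

## 2. Preliminary

An automaton over a finite event set $\Sigma$ is a tuple $G=(X,\Sigma,\alpha,x_0,X_m)$, with $\alpha:X\times\Sigma\to2^X$ extended to strings as usual. Its languages are
$$L(G)=\{s:\alpha(x_0,s)\ne\emptyset\},\qquad L_m(G)=\{s:\alpha(x_0,s)\cap X_m\neq\emptyset\}.$$
For a deterministic automaton we treat $\alpha$ as a partial map into $X$. We write $det(G)$ for a minimal deterministic automaton with the same two languages as $G$. State sets need not be finite.

**Definition 1.** The product $G_1\|G_2$ has states $X_1\times X_2$, initial state $(x_{01},x_{02})$ and marked states $X_{m1}\times X_{m2}$. The $\sigma$-successors of $(x_1,x_2)$ form the set $\alpha_1(x_1,\sigma)\times\alpha_2(x_2,\sigma)$.

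Thus $L(G_1\|G_2)=L(G_1)\cap L(G_2)$, and likewise for $L_m$.

**Definition 2.** Two automata are *bisimilar*, written $G_1\cong G_2$, if some relation between their states contains the pair of initial states and has the following properties. Related states are both marked or both unmarked, and every $\sigma$-successor of either is related to some $\sigma$-successor of the other.

Bisimilarity is an equivalence relation and preserves $L$ and $L_m$.

## 3. Problem Formulation

Fix a plant $G=(X,\Sigma,\alpha,x_0,X_m)$ and a specification $R=(Q,\Sigma,\delta,q_0,Q_m)$, both possibly nondeterministic, with
$$K:=L(R)\subseteq L(G).$$
Supervisor $i\in I=\{1,\dots,n\}$ controls $\Sigma_{ci}$ and observes $\Sigma_{oi}$. The projection $P_i:\Sigma^*\to\Sigma_{oi}^*$ erases the events outside $\Sigma_{oi}$. Put
$$\Sigma_c=\bigcup_{i\in I}\Sigma_{ci},\qquad \Sigma_{uc}=\Sigma\setminus\Sigma_c,\qquad I_\sigma=\{i:\sigma\in\Sigma_{ci}\}.$$

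### 3.1. Supervisors and Architectures

**Definition 3.** A *local supervisor* consists of a deterministic automaton $S_i=(Y_i,\Sigma,\beta_i,y_{0i},Y_i)$ and a decision map $\psi_i:Y_i\to2^\Sigma$. It is *compatible* if, at every state $y$, we have $\beta_i(y,\sigma)=y$ for $\sigma\notin\Sigma_{oi}$, and $\beta_i(y,\sigma)$ is defined for $\sigma\notin\Sigma_{ci}$.

Write $\beta_i(s)$ for $\beta_i(y_{0i},s)$. For a compatible supervisor, $P_i(s)$ determines whether $\beta_i(s)$ is defined and, if so, its value.

**Definition 4.** A *general architecture* is given by a partition $\Sigma_c=\Sigma_{ce}\,\dot\cup\,\Sigma_{cd}$. Each $\psi_i(y)$ must contain $\Sigma_{ce}\setminus\Sigma_{ci}$ and be disjoint from $\Sigma_{cd}\setminus\Sigma_{ci}$. The fused decision is
$$\psi_f(y_1,\dots,y_n)=\Sigma_{uc}\cup\Big(\Sigma_{ce}\cap\bigcap_{i\in I}\psi_i(y_i)\Big)\cup\Big(\Sigma_{cd}\cap\bigcup_{i\in I}\psi_i(y_i)\Big).\tag{1}$$
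The architecture is *conjunctive* if $\Sigma_{cd}=\emptyset$, and *disjunctive* if $\Sigma_{ce}=\emptyset$.

Each event therefore has a default: disabled if it lies in $\Sigma_{cd}$, and enabled otherwise. Rule (1) keeps the default for $\sigma$ exactly when every supervisor in $I_\sigma$ agrees with it.

**Definition 5.** Let $S$ be obtained from $S_1\|\cdots\|S_n$ by deleting the $\sigma$-transition at $y$ whenever $\sigma\notin\psi_f(y)$. The *supervised system* is $G\|S$.

The reachable part of $G\|S$ is the automaton $cl_{i\in I}(S_i,\psi_i)/_{\psi_f}G$ of Sun et al. (2011), in which the plant alone determines the marking. Note that $S$ is deterministic and all its states are marked.

In this model a missing transition of some $S_i$ blocks an event even if (1) enables it. The next property rules this out on $\Sigma_{cd}$.

**Definition 6.** The supervisors are *$\Sigma_{cd}$-complete* if all $\beta_i(s\sigma)$ are defined whenever $s\in L(G\|S)$, $s\sigma\in L(G)$ and $\sigma\in\Sigma_{cd}\cap\psi_f(\beta_1(s),\dots,\beta_n(s))$.

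### 3.2. Language Conditions

**Definition 7.** The language $K$ is *controllable* if $K\Sigma_{uc}\cap L(G)\subseteq K$.

**Definition 8.** The language $K$ is *co-observable* if both of the following hold for every $s\in K$.

- (C&P) If $\sigma\in\Sigma_{ce}$ and $s\sigma\in L(G)\setminus K$, then some $i\in I_\sigma$ satisfies $P_i^{-1}P_i(s)\sigma\cap K=\emptyset$.
- (D&A) If $\sigma\in\Sigma_{cd}$ and $s\sigma\in K$, then some $i\in I_\sigma$ satisfies $(P_i^{-1}P_i(s)\cap K)\sigma\cap L(G)\subseteq K$.

Definition 7 of Sun et al. (2011) misprints the equality in (C&P) as "$\neq$". Their proofs use the standard form above.

The problem is the following: *decide whether there are compatible local supervisors with $G\|S\cong R$, and construct them if there are.*

## 4. General Architecture

We begin by writing Definitions 7 and 8 as one formula. For $\sigma\in\Sigma$, let
$$K_\sigma^+=\{s\in K:s\sigma\in K\},\qquad K_\sigma^-=\{s\in K:s\sigma\in L(G)\setminus K\},$$
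$$(A_\sigma,B_\sigma)=\begin{cases}(K^+_\sigma,K^-_\sigma),&\sigma\notin\Sigma_{cd},\\ (K^-_\sigma,K^+_\sigma),&\sigma\in\Sigma_{cd}.\end{cases}$$
The default for $\sigma$ is right after the strings of $A_\sigma$ and wrong after those of $B_\sigma$. For $A\subseteq\Sigma^*$ and $J\subseteq I$, put
$$\langle A\rangle_J=\bigcap_{i\in J}P_i^{-1}P_i(A)\supseteq A,$$
where an empty intersection is $\Sigma^*$. Then $K$ is controllable and co-observable exactly when
$$\langle A_\sigma\rangle_{I_\sigma}\cap B_\sigma=\emptyset\qquad\text{for all }\sigma\in\Sigma.\tag{2}$$
Indeed, (2) says that each $s\in B_\sigma$ has some $i\in I_\sigma$ with $P_i^{-1}P_i(s)\cap A_\sigma=\emptyset$. On $\Sigma_{ce}$ this is (C&P), since $K$ is prefix-closed. On $\Sigma_{cd}$ it is (D&A). On $\Sigma_{uc}$ we have $I_\sigma=\emptyset$, so it says $K_\sigma^-=\emptyset$, which is controllability.

**Theorem 1.** *Let $L(R)\subseteq L(G)$ and fix a general architecture. Compatible, $\Sigma_{cd}$-complete local supervisors with $G\|S\cong R$ exist if and only if:*

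- *(C1) $G\|det(R)\cong R$;*
- *(C2) $K$ is controllable;*
- *(C3) $K$ is co-observable;*
- *(C4) $R$ is marked language closed, that is, $K\cap L_m(G)\subseteq L_m(R)$.*

*In that case every $\beta_i$ can be chosen total.*

**Proof.** Both directions follow from two equivalences.

*Step 1. $G\|S\cong R$ holds if and only if $L(G\|S)=K$, (C1) and (C4) hold.*

If $G\|S\cong R$, then $L(G\|S)=K$ and $L_m(R)=L_m(G)\cap L(S)=L_m(G)\cap K$, which gives (C4). By transitivity of $\cong$, it therefore suffices to show that $L(G\|S)=K$ and (C4) imply $G\|S\cong G\|det(R)$.

For $s\in K$, let $y_s$ and $z_s$ be the states reached by $s$ in $S$ and in $det(R)$. Relate $(x,y_s)$ to $(x,z_s)$ for all $s\in K$ and $x\in\alpha(x_0,s)$. The initial states are related.

If $\alpha(x,\sigma)\ne\emptyset$, then $s\sigma\in L(G)$, so $s\sigma\in L(S)$ if and only if $s\sigma\in K$. Hence either neither state has a $\sigma$-successor, or their $\sigma$-successors are $(x',y_{s\sigma})$ and $(x',z_{s\sigma})$ for $x'\in\alpha(x,\sigma)$. These are related in pairs. Finally, both states are marked exactly when $x\in X_m$, because $x\in X_m$ forces $z_s$ to be marked by (C4).

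*Step 2. A criterion for $L(G\|S)=K$.*

Take any compatible, $\Sigma_{cd}$-complete supervisors. For $i\in I_\sigma$, collect the strings after which supervisor $i$ keeps the default:
$$C_{i\sigma}=\begin{cases}\{s:\beta_i(s\sigma)\text{ is defined and }\sigma\in\psi_i(\beta_i(s))\},&\sigma\notin\Sigma_{cd},\\ \{s:\beta_i(s)\text{ is defined and }\sigma\notin\psi_i(\beta_i(s))\},&\sigma\in\Sigma_{cd}.\end{cases}$$
Let $C_\sigma=\bigcap_{i\in I_\sigma}C_{i\sigma}$. Supervisors outside $I_\sigma$ always have a $\sigma$-transition and do not affect the fused decision on $\sigma$. So, for $s\in L(G\|S)$ with $s\sigma\in L(G)$,
$$s\sigma\in L(G\|S)\iff\begin{cases}s\in C_\sigma,&\sigma\notin\Sigma_{cd},\\ s\notin C_\sigma,&\sigma\in\Sigma_{cd}.\end{cases}\tag{3}$$
The second line is our only use of completeness. It follows that $L(G\|S)=K$ if and only if
$$A_\sigma\subseteq C_\sigma\quad\text{and}\quad C_\sigma\cap B_\sigma=\emptyset\qquad\text{for all }\sigma\in\Sigma.\tag{4}$$
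For if $L(G\|S)=K$, then (4) is (3) applied to the strings of $A_\sigma\cup B_\sigma$. Conversely, under (4), formula (3) shows that a string lying in both languages has the same one-event extensions in both. The languages are prefix-closed and contain $\epsilon$, so they are equal by induction on length.

(Necessity) Step 1 gives (C1), (C4) and $L(G\|S)=K$, so (4) holds. Membership of $s$ in $C_{i\sigma}$ depends only on $P_i(s)$. Thus $A_\sigma\subseteq C_{i\sigma}$ implies $P_i^{-1}P_i(A_\sigma)\subseteq C_{i\sigma}$. Hence $\langle A_\sigma\rangle_{I_\sigma}$ lies in $C_\sigma$ and misses $B_\sigma$. This is (2), that is, (C2) and (C3).

(Sufficiency) Let supervisor $i$ record its observation, and reverse the default for $\sigma\in\Sigma_{ci}$ when that observation excludes $A_\sigma$. With $\triangle$ denoting symmetric difference, set
$$\begin{gathered}Y_i=\Sigma_{oi}^*,\qquad y_{0i}=\epsilon,\qquad\beta_i(t,\sigma)=tP_i(\sigma),\\ \psi_i(t)=(\Sigma\setminus\Sigma_{cd})\,\triangle\,\{\sigma\in\Sigma_{ci}:t\notin P_i(A_\sigma)\}.\end{gathered}\tag{5}$$
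These supervisors are compatible and satisfy Definition 4. They are $\Sigma_{cd}$-complete because each $\beta_i$ is total. By construction $C_{i\sigma}=P_i^{-1}P_i(A_\sigma)$, so $C_\sigma=\langle A_\sigma\rangle_{I_\sigma}$ and (2) gives (4). Thus $L(G\|S)=K$, and Step 1 gives $G\|S\cong R$. ∎

**Remark 1.** Like the supervisors of Sun et al. (2011), those in (5) may have infinitely many states. They have finite realizations when $X$ and $Q$ are finite. The automaton $H=G\|det(R)$ has at most $N=|X|2^{|Q|}$ states. It accepts $K_\sigma^+$ if we mark the pairs $(x,z)$ with $\sigma$ possible at $z$. It accepts $K_\sigma^-$ if we mark those with $\sigma$ possible at $x$ but not at $z$. Hence $\psi_i(t)$ depends only on the set of states of $H$ reached by strings in $P_i^{-1}(t)$. The subset construction, with the empty set retained, tracks this set using at most $2^N$ states.

**Remark 2.** For finite automata the conditions can be checked in exponential time. By Remark 1, the left side of (2) is an intersection of at most $n+1$ languages, each accepted by a nondeterministic automaton with at most $N$ states. Its emptiness can be tested in time polynomial in $|\Sigma|$ and $N^{n+1}$. Condition (C4) is a reachability test on $H$. Condition (C1) takes time polynomial in $|\Sigma|$ and $N$, since bisimilarity of finite automata is decidable in polynomial time (Fernandez, 1990).

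## 5. Conjunctive and Disjunctive Architectures

Adding $\Sigma_{uc}$ to every local decision does not change (1), and the decisions in (5) already contain it. With this convention, (1) is $\bigcap_i\psi_i(y_i)$ in the conjunctive architecture and $\bigcup_i\psi_i(y_i)$ in the disjunctive one. These are the fusion rules used by Sun et al. (2011).

**Corollary 1.** *In the conjunctive architecture, compatible supervisors with $G\|S\cong R$ exist if and only if (C1), (C2), (C4) and (C&P) hold.*

**Proof.** Apply Theorem 1 with $\Sigma_{cd}=\emptyset$. Completeness and (D&A) are then vacuous. ∎

**Corollary 2.** *In the disjunctive architecture, compatible supervisors with $G\|S\cong R$ exist if (C1), (C2), (C4) and (D&A) hold. The converse holds for $\Sigma_{cd}$-complete supervisors.*

**Proof.** Apply Theorem 1 with $\Sigma_{ce}=\emptyset$. ∎

**Remark 3.** Corollary 1 is Theorem 1 of Sun et al. (2011). The first sentence of Corollary 2 is their Theorem 2 as stated. Our Theorem 1 contains the sufficiency half of their Theorem 3, and gives its necessity half under $\Sigma_{cd}$-completeness.

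Example 2 below shows that this assumption cannot be dropped. Their argument for the necessity of (D&A) infers from compatibility that all local automata have a transition on an enabled event. Compatibility, however, guarantees nothing on $\Sigma_{ci}\cap\Sigma_{oi}$. Definition 6 supplies the missing step.

## 6. General Architecture without Completeness

A compatible supervisor can lack a $\sigma$-transition only if it belongs to $J_\sigma=\{i\in I_\sigma:\sigma\in\Sigma_{oi}\}$. Define
$$A'_\sigma=\begin{cases}A_\sigma,&\sigma\notin\Sigma_{cd},\\ A_\sigma\cap\langle B_\sigma\rangle_{J_\sigma},&\sigma\in\Sigma_{cd}.\end{cases}$$
This discards the strings after which some supervisor can safely block $\sigma$ by omitting a transition.

**Theorem 2.** *Let $L(R)\subseteq L(G)$ and fix a general architecture. Compatible local supervisors with $G\|S\cong R$, not required to be $\Sigma_{cd}$-complete, exist if and only if (C1) and (C4) hold and*
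$$\langle A'_\sigma\rangle_{I_\sigma}\cap B_\sigma=\emptyset\qquad\text{for all }\sigma\in\Sigma.\tag{6}$$

**Proof.** Step 1 did not use completeness. It remains to show that $L(G\|S)=K$ is achievable exactly when (6) holds. For $\sigma\in\Sigma_{cd}$, let
$$V_\sigma=\bigcap_{i\in J_\sigma}\{s:\beta_i(s\sigma)\text{ is defined}\}.$$
Without completeness, the second line of (3) reads $s\in V_\sigma\setminus C_\sigma$. As in Step 2, $L(G\|S)=K$ is then equivalent to (4) for $\sigma\notin\Sigma_{cd}$, together with
$$B_\sigma\subseteq V_\sigma,\qquad A_\sigma\cap V_\sigma\subseteq C_\sigma,\qquad C_\sigma\cap B_\sigma=\emptyset\qquad\text{for }\sigma\in\Sigma_{cd}.\tag{7}$$

(Necessity) Let $\sigma\in\Sigma_{cd}$. Whether $\beta_i(s\sigma)$ is defined depends only on $P_i(s)$, so $B_\sigma\subseteq V_\sigma$ implies $\langle B_\sigma\rangle_{J_\sigma}\subseteq V_\sigma$. Then (7) gives $A'_\sigma\subseteq C_\sigma$. For the other events, (4) gives the same inclusion. As before, $\langle A'_\sigma\rangle_{I_\sigma}$ lies in $C_\sigma$ and so misses $B_\sigma$.

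(Sufficiency) Use (5) with $A'_\sigma$ in place of $A_\sigma$. For $\sigma\in\Sigma_{cd}$ and $i\in J_\sigma$, delete the transition $\beta_i(t,\sigma)$ whenever $t\notin P_i(B_\sigma)$. The supervisors remain compatible. No transition used by a string of $K$ is deleted, since $s\sigma\in K$ with $\sigma\in\Sigma_{cd}$ means $s\in B_\sigma$.

Within $K$, the set $C_\sigma$ therefore agrees with $\langle A'_\sigma\rangle_{I_\sigma}$ for every $\sigma$, and $V_\sigma$ agrees with $\langle B_\sigma\rangle_{J_\sigma}$ for $\sigma\in\Sigma_{cd}$. Since $A_\sigma,B_\sigma\subseteq K$, condition (6) gives (4) outside $\Sigma_{cd}$ and (7) on $\Sigma_{cd}$. ∎

## 7. Illustrative Examples

Both examples adapt the pattern of Example 3 in Sun et al. (2011), with the shared controllable event made observable. Let
$$\Sigma=\{a,b,g\},\quad\Sigma_{o1}=\{a,g\},\quad\Sigma_{o2}=\{b,g\},\quad\Sigma_{c1}=\Sigma_{c2}=\{g\}.$$
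The plant has states $x_0,\dots,x_4$, all marked except $x_2$. Its only transitions are
$$\alpha(x_0,a)=\{x_1,x_2\},\quad\alpha(x_0,b)=\{x_3\},\quad\alpha(x_0,g)=\alpha(x_1,g)=\alpha(x_3,g)=\{x_4\}.$$
The specification $R$ is $G$ without the $g$-transitions at $x_1$ and $x_3$. Thus $K=L_m(R)=\{\epsilon,a,b,g\}$ and $L(G)=K\cup\{ag,bg\}$, so (C2) and (C4) hold. The reachable part of $G\|det(R)$ is isomorphic to $R$, so (C1) holds.

**Example 1.** In the conjunctive architecture, $A_g=\{\epsilon\}$ and $B_g=\{a,b\}$. Since $\langle A_g\rangle_{\{1,2\}}=b^*\cap a^*=\{\epsilon\}$, condition (2) holds. Under (5), each supervisor enables $g$ until it observes its first event, and $G\|S\cong R$.

**Example 2.** Now take $\Sigma_{cd}=\{g\}$, so that $A_g=\{a,b\}$ and $B_g=\{\epsilon\}$. Since $P_1(b)=P_2(a)=\epsilon$, we have $\epsilon\in\langle A_g\rangle_{\{1,2\}}$, and (C3) fails.

Compatible supervisors nevertheless exist. Let $S_1$ have states $0$ and $1$, with $0$ initial. Event $a$ leads from both states to $1$, and $b$ is a self-loop at both. Event $g$ is a self-loop at $0$ and is undefined at $1$. Define $S_2$ by exchanging $a$ and $b$, and let $\psi_1$ and $\psi_2$ be constantly $\Sigma$.

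The missing transitions block $ag$ and $bg$, so $L(G\|S)=K$, and Step 1 gives $G\|S\cong R$. This refutes the necessity half of Theorem 3 of Sun et al. (2011) as printed. It agrees with our Theorem 2, since $A'_g=\emptyset$.

## 8. CONCLUSIONS

Up to bisimilarity, deterministic supervisors affect a plant only through the language they permit. That language equals $L(R)$ exactly when, for each event, they keep the default on $A_\sigma$ and reverse it on $B_\sigma$. These two facts prove the existence theorem for all three architectures at once, for supervisors that are complete on the disjunctively fused events. Without completeness, the criterion remains exact after $A_\sigma$ is replaced by $A'_\sigma$. Step 1 relies on determinism, so nondeterministic local supervisors would need a different argument.
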